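\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
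\DeclareMathOperator{\sign}{sign}

\title{The Limits of Quantum Examples in Agnostic Learning:\\ A Simulation Theorem and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum examples make parities and decision trees efficiently learnable over the uniform distribution when the labels are deterministic. It has been open whether this advantage survives in the agnostic model of Arunachalam and de Wolf, where labels may be probabilistic. We show that it does not. For every concept class and every marginal whose unlabeled superposition can be prepared efficiently, an agnostic learner that uses quantum examples can be converted into a quantum algorithm that uses only classical examples. The running time grows polynomially and the excess error grows by a constant factor. This holds even if the learner can run and invert a unitary that prepares the example.

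We then determine how well one can learn in polynomial time. There is an explicit constant $\gamma=0.1078\ldots$ such that, for parities, logarithmic juntas and decision trees, error $\alpha\cdot\opt+\eps$ is attainable when $\alpha(1-\gamma)+2\eps>1$. It is unattainable when $\alpha(1-\gamma)+2\eps<1$, provided that learning (sparse) parities with noise is hard for quantum computers. The optimal approximation ratio is therefore $1.1208\ldots$.

Finally, we prove unconditionally that Fourier sampling requires $\Omega(2^{n/2})$ agnostic quantum examples, and that agnostic parity learning requires exponentially many quantum statistical queries. These results answer open questions of Caro, Hinsche, Ioannou, Nietner and Sweke.
\end{abstract}

\section{Introduction}

An agnostic learner receives data from an unknown distribution $\cD$ over $\{0,1\}^n\times\{\pm1\}$. Its task is to predict labels with error at most $\opt+\eps$, where $\opt$ is the least error in a concept class $\cC$. We study the distribution-specific problem, in which the marginal on $\{0,1\}^n$ is fixed and the labels are arbitrary.

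The standard quantum version of this model \cite{BJ99,AdW18} gives the learner copies of the \emph{quantum example}
\[
\ket{\psi_\cD}=\sum_{x,y}\sqrt{\cD(x,y)}\,\ket{x,y}.
\]
Two kinds of labels can be distinguished.
\begin{itemize}
\item \textbf{Deterministic labels:} $y$ is an arbitrary function of $x$. This is called the \emph{functional} setting.
\item \textbf{Probabilistic labels:} $y$ has an arbitrary conditional distribution given $x$. This is the \emph{distributional} setting, and it is the one in which agnostic learning is usually defined.
\end{itemize}
Classically the distinction matters little, since a learner that never sees a point twice cannot tell whether its label was fixed in advance \cite{GKK08}. We show that for quantum examples it changes what can be learned efficiently.

\subsection{The Power of Quantum Examples with Deterministic Labels}

Suppose that the marginal is uniform and $y=f(x)$. Measuring a quantum example in the Hadamard basis then yields, with probability $1/2$, a set $S$ distributed according to $\widehat f(S)^2$. This procedure is known as Fourier sampling. It gives polynomial-time algorithms for learning DNF formulas \cite{BJ99} and for agnostically learning parities in the functional setting \cite{CHINS24}. It also tolerates several kinds of random noise \cite{BJ99,CSS15,GKZ19}. With classical examples, by contrast, learning parities with noise (LPN) is believed to be hard even for quantum computers.

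\subsection{Limitations of Quantum Examples with Probabilistic Labels}

Caro, Hinsche, Ioannou, Nietner and Sweke \cite{CHINS24} observed that no comparable use of $\ket{\psi_\cD}$ was known for probabilistic labels. They introduced a different resource, the \emph{mixture-of-superpositions} example, and left the standard model open.

\begin{question}
Can quantum examples speed up distribution-specific agnostic learning?
\end{question}

Their Table~1 marks four tasks as open for standard examples: Fourier sampling, finding heavy Fourier coefficients, agnostically learning parities, and learning Fourier-sparse functions to error $2\opt+\eps$. It marks the last three as open for quantum statistical queries too. Anshu and Arunachalam \cite[Question~17]{AA24} ask whether DNF formulas have a polynomial-time quantum agnostic learner.

Our first result applies to all concept classes at once.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
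Let $D$ be a marginal for which $\sum_x\sqrt{D(x)}\ket x$ can be prepared efficiently. If $\cC$ is learnable over $D$ to error $\opt+\eps$ from quantum examples in time $t$, then a quantum algorithm learns $\cC$ over $D$ to error $\opt+10\eps$ from classical examples in time $\poly(t,n,1/\eps)$.
\end{theorem}

The theorem also covers learners that use a state-preparation unitary and its inverse. Because it loses a constant factor in $\eps$, it leaves room for a speedup at coarse accuracy. Such a speedup exists, and we locate the point at which it ends. Throughout, $\gamma=0.1078\ldots$ is the constant defined in Lemma~\ref{lem:gamma}.

\begin{theorem}[Theorem~\ref{thm:threshold}, informal]
Fix $\alpha\ge1$ and $\eps>0$. Consider learning parities, $\log n$-juntas, or polynomial-size decision trees to error $\alpha\cdot\opt+\eps$ from quantum examples with uniform marginal.
\begin{itemize}
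\item If $\alpha(1-\gamma)+2\eps>1$, there is a polynomial-time algorithm.
\item If $\alpha(1-\gamma)+2\eps<1$, there is none, assuming the quantum hardness of LPN (for parities) or of sparse LPN (for juntas and trees).
\end{itemize}
\end{theorem}

The threshold for the excess error is thus $\gamma/2=0.0539\ldots$, and the threshold for the approximation ratio is $1/(1-\gamma)=1.1208\ldots$. The hardness extends to DNF formulas, which gives a conditional negative answer to the question of \cite{AA24} in this model. Together with the unconditional bounds of Section~\ref{sec:uncond}, we obtain the following answers to the seven open entries of \cite{CHINS24}.

\begin{center}
\begin{tabular}{lll}
\hline
Efficiently solvable? & Quantum examples & Quantum statistical queries\\
\hline
Fourier sampling & no & ---\\
Heavy Fourier coefficients & no, assuming LPN & no\\
Agnostic learning of parities & no, assuming LPN & no\\
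Fourier-sparse, error $2\opt+\eps$ & yes & yes\\
\hline
\end{tabular}
\end{center}

\subsection{Technical Overview}

The label qubit at a point $x$ has the form $\sqrt{1-u^2}\,\ket++u\ket-$ with $|u|\le1/\sqrt2$. The expected label at that point is $B(u)=2u\sqrt{1-u^2}$. Interference between different points reveals averages of $u$, whereas classification error depends on averages of $B(u)$. Since $B$ is not linear, the first average can vanish while the second does not.

To see this in a simple case, let $f$ be a parity. Independently at every $x$, set
\[
u(x)=\begin{cases} f(x)/(2\sqrt2)&\text{with probability }2/3,\\ -f(x)/\sqrt2&\text{with probability }1/3.\end{cases}
\]
Then $\E\,u(x)=0$, but $\E\,B(u(x))=\frac{\sqrt7-2}{6}f(x)$. The resulting labels have constant correlation with $f$, so an accurate agnostic learner must find a hypothesis correlated with $f$.

The quantum example for these labels is a known mean vector plus one independent, centered fluctuation for each $x$. Expand $T$ copies of its density matrix and average over the fluctuations. Apart from rare collisions, a term survives only if its ket and its bra contain fluctuations at the same set of points. The average is therefore a classical mixture over small sets of points, and each component depends on $f$ only at those points. We sample a component by filtering classical examples. We then place the retained examples, in superposition over their positions, among copies of the mean vector. This simulates all $T$ copies jointly, so the learner may make arbitrary entangled measurements.

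The general reduction needs three further steps. Points of large probability are learned directly and moved into the mean vector. A dimension bound shows that the learner cannot fit the random fluctuations. Lastly, the example has a known overlap with a known state, which lets us build a state-preparation unitary from one reflection about the example.

\subsubsection{A Matching Algorithm}

The largest value of $\E\,B(u)$ subject to $\E\,u=0$ is $\gamma$. The same constant is the error of the best uniform approximation of $B$ by a linear function. Hence a multiple of the amplitude function $u(\cdot)$ is pointwise within $\gamma$ of the expected label, and quantum examples do give Fourier access to $u(\cdot)$. Our algorithm builds a model of this multiple and predicts cautiously wherever the model is small. A pointwise inequality shows that its loss is exactly what the lower bound forces.

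\subsection{Related Work and Discussion}

\paragraph{Quantum agnostic learning.}
Arunachalam and de Wolf \cite{AdW18} proved that quantum examples save at most a constant factor in distribution-free sample complexity. Access to the inverse of a state-preparation unitary can give polynomial savings \cite{SSG24}; see \cite{IYM26} for the role of the inverse. These results do not address running time under a fixed marginal. The closest work to ours is \cite{CHINS24}, whose algorithms use deterministic labels or mixtures of superpositions. Arunachalam, Dutt, Gheorghiu and de Oliveira \cite{ADGO25} give efficient agnostic learners for phase states, where the objective is fidelity rather than classification error.

Chatterjee, SAPV and Bera \cite{CSB24} state a polynomial-time agnostic learner for decision trees from a quantum example oracle. Their algorithm coherently estimates the conditional label amplitudes at each $x$. This is possible with an oracle that prepares the label qubit of a supplied point, which is a form of membership query. Corollary~\ref{cor:hard} shows that, if sparse LPN is hard, their guarantee cannot be obtained from an arbitrary unitary that prepares $\ket{\psi_\cD}$, even with its inverse.

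\paragraph{Simulating strong oracles.}
Feldman \cite{Fel09} removed membership queries from distribution-free agnostic learners. Lange and Qiao \cite{LQ25} simulate the queries of a testable learner by drawing a random target function and filtering the examples against it. We use their technique of combining a random target with rejection sampling, and of transferring errors by concentration in terms of the collision probability. Restricting many copies of a random state to tuples of distinct points is standard in the study of pseudorandom states \cite{JLS18,BS19}. There, random phases remove the mean vector, which is impossible here because the amplitudes must be nonnegative. Simulations of reflections and state-preparation oracles from copies appear in \cite{JLS18,GZ25,TWZ25}.

\paragraph{Regularity and multiaccuracy.}
The iteration in Section~\ref{sec:alg} is the regularity argument of Trevisan, Tulsiani and Vadhan \cite{TTV09}. Including a test that depends on the current predictor follows Gopalan, Hu, Kim, Reingold and Wieder \cite{GHKRW23}.

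\subsubsection{Directions for Future Work}

We do not decide the boundary case $\alpha(1-\gamma)+2\eps=1$. Our algorithm requires a bounded Fourier $\ell_1$ norm, so the optimal ratio for DNF formulas also remains open. It would be interesting to find the corresponding thresholds for larger label sets and for other losses.

\section{Preliminaries}

\subsection{Errors and Correlations}

Let $X=\{0,1\}^n$. We write a distribution over $X\times\{\pm1\}$ as $\cD=(D,\varphi)$, where $D$ is the marginal and $\varphi(x)=\E[y\mid x]$. For real functions on $X$, let $\ip fg=\E_{x\sim D}[f(x)g(x)]$. For $h:X\to[-1,1]$ and a class $\cC$ of $\pm1$-valued functions, define
\[
\err_\cD(h)=\frac{1-\ip h\varphi}{2},\qquad \opt_\cD=\min_{f\in\cC}\err_\cD(f).
\]
For Boolean $h$, this is the probability of misclassification.

Under the uniform marginal, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\widehat f(S)=\ip f{\chi_S}$ and $\|\widehat f\|_1=\sum_S|\widehat f(S)|$. A decision tree with $s$ leaves has $\|\widehat f\|_1\le s$ \cite{KM93}. A Boolean function with $s$ nonzero coefficients has $\|\widehat f\|_1\le\sqrt s$ by Cauchy--Schwarz. We write $\clip(z)$ for the point of $[-1,1]$ nearest to $z$, and set $\sign(0)=1$.

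\subsection{Agnostic Learning with Quantum Data}

\begin{definition}[Learners and access models]
Let $\alpha\ge1$ be a constant. An \emph{$(\alpha,\eps)$-learner} for $\cC$ over $D$ is a quantum algorithm that, for every $\cD=(D,\varphi)$, outputs with probability at least $2/3$ a Boolean circuit $h$ with $\err_\cD(h)\le\alpha\opt_\cD+\eps$. It has one of the following kinds of access.
\begin{itemize}
\item \emph{Classical examples:} independent draws from $\cD$.
\item \emph{Quantum examples:} copies of $\ket{\psi_\cD}$.
\item \emph{State preparation:} queries to $U$, $U^\dagger$ and their controlled versions, where $U\ket0=\ket{\psi_\cD}$. The learner must succeed for every such unitary.
\item \emph{Quantum statistical queries (QSQs)} \cite{AGY20,CHINS24}: given a Hermitian $O$ with $\|O\|\le1$, an oracle returns an arbitrary number within a tolerance $\tau$ of $\bra{\psi_\cD}O\ket{\psi_\cD}$.
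\end{itemize}
\end{definition}

Running time bounds both the number of accesses and the size of $h$. We say that $D$ is \emph{preparable in time $t_D$} if a given circuit of size $t_D$ implements an $n$-qubit unitary taking $\ket0$ to $\sum_x\sqrt{D(x)}\ket x$. Product distributions have $t_D=O(n)$. As usual, we suppress the exponentially small errors caused by approximating real numbers and rotations with polynomially many bits.

\begin{definition}[LPN and sparse LPN]
In LPN with noise rate $\nu$, an algorithm receives classical examples with uniform marginal and $\varphi=(1-2\nu)\chi_S$. It must output $S$ with probability at least $2/3$, for every $S$. In sparse LPN it is promised that $|S|\le\log_2 n$. We call either problem \emph{hard} if, for every constant $\nu\in(0,1/2)$, it has no polynomial-time quantum algorithm.
\end{definition}

We use three known results.

\begin{fact}[Gentle measurement \cite{Win99,ON07}]\label{fact:gentle}
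For a density matrix $\rho$ and a projector $\Pi$, we have $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\tr(\Pi\rho)}$.
\end{fact}

\begin{fact}[Density matrix exponentiation \cite{LMR14,KLLOY17}]\label{fact:lmr}
Given $O(1/\eta)$ copies of an unknown $k$-qubit state $\rho$, one can apply $e^{-i\pi\rho}$ to part of an arbitrary state, up to trace distance $\eta$, in time $\poly(k,1/\eta)$.
\end{fact}

Taking $\rho=\proj1\otimes\proj\psi$ gives the controlled version of the reflection $I-2\proj\psi$.

\begin{fact}[Heavy coefficients \cite{GL89,KM93}]\label{fact:gl}
Given the ability to evaluate $F:X\to[-1,1]$, one can find in time $\poly(n,1/\eta,\log(1/\beta))$ a list of $O(1/\eta^2)$ sets that, with probability at least $1-\beta$, contains every $S$ with $|\widehat F(S)|\ge\eta$.
\end{fact}

\subsection{Amplitudes and Biases}

The labels $+1$ and $-1$ are stored as $\ket0$ and $\ket1$, and $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. For $u\in J=[-1/\sqrt2,1/\sqrt2]$, let
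\[
a(u)=\sqrt{1-u^2}\,\ket++u\ket-,\qquad B(u)=2u\sqrt{1-u^2}.
\]
The unit vector $a(u)$ has nonnegative coordinates, and measuring it gives a label of mean $B(u)$. The function $B$ is an odd increasing bijection from $J$ to $[-1,1]$. Therefore
\begin{equation}\label{eq:state}
\ket{\psi_\cD}=\sum_x\sqrt{D(x)}\,\ket x\otimes a(g(x)),\qquad\text{where } g=B^{-1}\circ\varphi .
\end{equation}

\begin{lemma}[The constant $\gamma$]\label{lem:gamma}
There are constants $\lambda\in(\sqrt2,2)$ and $\gamma\in(0.107,1/2)$ such that:
\begin{enumerate}
\item $|B(u)-\lambda u|\le\gamma$ for all $u\in J$;
\item some random variable $\Theta$, supported on two nonzero points of $J$, has $\E\,\Theta=0$ and $\E\,B(\Theta)=\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,1/\sqrt2]$ the function $B$ is strictly concave, with $B(0)=0$, $B'(0)=2$ and $B(1/\sqrt2)=1$. Let $\Gamma(\ell)=\max_{0\le u\le1/\sqrt2}(B(u)-\ell u)$. This function is continuous and nonincreasing, with $\Gamma(\sqrt2)>0$ and $\Gamma(2)=0$. Hence exactly one $\lambda\in(\sqrt2,2)$ satisfies $\Gamma(\lambda)=\lambda/\sqrt2-1$. Call this common value $\gamma$, so that $0<\gamma<\sqrt2-1$.

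On $[0,1/\sqrt2]$, the concave function $B(u)-\lambda u$ has maximum $\gamma$ and endpoint values $0$ and $-\gamma$. Since it is odd, the first item follows. It equals $\gamma$ at some $u^*>0$ and also at $-1/\sqrt2$. Let $\Theta$ be the mean-zero variable on these two points. Then $\E\,B(\Theta)=\lambda\E\,\Theta+\gamma=\gamma$.

By the first item, every mean-zero $u\in J$ has $\E\,B(u)\le\gamma$. The two-point example in the technical overview therefore gives $\gamma\ge(\sqrt7-2)/6>0.107$.
\end{proof}

Numerically, $\lambda\approx1.56668$, $u^*\approx0.36867$ and $\gamma\approx0.10781$. The vector
\[
m=\E\,a(\Theta)=\E\,a(-\Theta)=\E\big[\sqrt{1-\Theta^2}\big]\,\ket+
\]
has norm in $[1/\sqrt2,1]$. For every $u\in J$ we have $\|a(u)-m\|^2\le(1-1/\sqrt2)^2+1/2<1$.

\section{Classical Examples, Quantum Examples, and State Preparation}

\subsection{A General Reduction from Classical to Quantum Data}

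We will run a given learner on a randomly relabeled copy of the true distribution. A known set $H$ holds the points of large probability. For the uniform marginal, the reader may take $H=\emptyset$.

\begin{definition}[Relabeled distribution]\label{def:relabel}
Fix $\cD=(D,\varphi)$, a set $H\subseteq X$ and a table $\widetilde\varphi:H\to[-1,1]$. The random distribution $\cD'=(D,\varphi')$ is defined as follows.
\begin{itemize}
\item For $x\in H$, let $\varphi'(x)=\gamma\widetilde\varphi(x)$.
\item For $x\notin H$, draw a sign $Y_x$ of mean $\varphi(x)$ and a copy $\Theta_x$ of $\Theta$, all independently. Let $\varphi'(x)=B(Y_x\Theta_x)$.
\end{itemize}
Write $a_x=a(B^{-1}(\varphi'(x)))$, $m_x=\E\,a_x$ and $\xi_x=a_x-m_x$. Also write
\[
\ket\psi=\ket{\psi_{\cD'}},\qquad \ket M=\sum_x\sqrt{D(x)}\ket x\otimes m_x,\qquad p=\langle M|M\rangle,\qquad\kappa=\sum_{x\notin H}D(x)^2 .
\]
\end{definition}

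For $x\notin H$, Lemma~\ref{lem:gamma} gives $\E\,\varphi'(x)=\gamma\varphi(x)$ and $m_x=m$. For $x\in H$ we have $\xi_x=0$. In particular, $\ket M$ is determined by $D$, $H$ and $\widetilde\varphi$, and $p\ge1/2$. Algorithm~\ref{alg:sim} imitates $T$ copies of $\ket\psi$ without drawing the whole function $\varphi'$.

\begin{algorithm}[h]
\caption{$\textsc{SimulateExamples}(T,H,\widetilde\varphi)$}\label{alg:sim}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$ classical examples from $\cD$.
\State \textbf{Output:} $T$ registers of $n+1$ qubits each.
\For{each example $(x,y)$ with $x\notin H$}
\State Draw a fresh $\Theta$ and set $v=a(y\Theta)-m$. Keep $(x,v)$ with probability $\|v\|^2$.
\EndFor
\State Let $(z_1,v_1),\dots,(z_j,v_j)$ be the kept pairs.
\State Prepare the $j$ states $\ket{z_l}\otimes v_l/\|v_l\|$ and $T-j$ copies of $\ket M/\sqrt p$.
\State In an ancilla, prepare the uniform superposition over injections $\iota:[j]\to[T]$, each stored as $(\iota(1),\dots,\iota(j))$.
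\State Controlled on $\iota$, permute the registers so that the $l$th kept pair is in register $\iota(l)$.
\State For each $l$, coherently XOR into entry $l$ of the ancilla the index of the first register whose point is $z_l$ (or $0$ if there is none).\label{line:erase}
\State Discard the ancilla and \Return the registers.
\end{algorithmic}
\end{algorithm}

The algorithm runs in time $\poly(T,n,t_D,|H|)$. To prepare $\ket M/\sqrt p$, first prepare $\sum_x\sqrt{D(x)}\ket x$. Controlled on $x$, rotate a label qubit and a flag qubit so that the component with flag $0$ is $m_x$. Measuring the flag succeeds with probability $p\ge1/2$, and repetition makes the failure probability exponentially small. To obtain the superposition over injections, apply the usual efficiently invertible enumeration to a uniform superposition over $[T]\times[T-1]\times\dots\times[T-j+1]$.

Combining this algorithm with a learner gives our main theorem.

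\begin{theorem}\label{thm:main}
Let $D$ be preparable in time $t_D$. Suppose that $\cC$ has an $(\alpha,\eps)$-learner over $D$ that runs in time $t$ and uses quantum examples or state preparation. Let
\[
\eps'=\frac{\eps+(\alpha-1)(1-\gamma)/2}{\gamma}.
\]
Then for every $\delta\in(0,1)$, the class $\cC$ has an $(\alpha,\eps'+\delta)$-learner over $D$ that uses classical examples and runs in time $\poly(t,n,t_D,1/\delta)$.

If the given learner uses $T\ge1$ quantum examples and $\sum_xD(x)^2\le c_0\min\{T^{-2},\delta^2/(nT)\}$, where $c_0>0$ depends only on $\alpha$, then $3T+O(1/\delta^2)$ classical examples suffice.
\end{theorem}

\subsubsection{Properties of the Relabeled Distribution}

In the next three lemmas, $H$ and $\widetilde\varphi$ are fixed. The first lemma shows that the simulation is accurate.

\begin{lemma}[Simulation]\label{lem:sim}
Let $\rho=\E_{\varphi'}\big[\proj\psi^{\otimes T}\big]$. Let $\rho'$ be the output of Algorithm~\ref{alg:sim}, averaged over its examples and coins. Then $\frac12\|\rho-\rho'\|_1\le2T\sqrt\kappa$.
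\end{lemma}

\begin{proof}
Let $\Pi$ project onto the basis states $\ket{x_1,y_1,\dots,x_T,y_T}$ in which no point outside $H$ occurs twice. We will show that $\Pi\rho\Pi=\Pi\rho'\Pi$.

For a set $A\subseteq X\setminus H$ with $|A|\le T$ and vectors $v=(v_z)_{z\in A}$, let $D_A=\prod_{z\in A}D(z)$ and
\[
\ket{\Psi_A(v)}=\Pi\sum_{\iota:A\hookrightarrow[T]}\ \bigotimes_{i=1}^T
\begin{cases}\ket z\otimes v_z&\text{if }i=\iota(z),\\ \ket M&\text{if }i\notin\iota(A).\end{cases}
\]

\emph{The true state.} We have $\ket\psi=\ket M+\sum_{z\notin H}\sqrt{D(z)}\ket z\otimes\xi_z$. Expand the $T$th tensor power. The projector $\Pi$ annihilates every term that selects the same $z$ twice. Grouping the other terms by the set of selected points gives
\[
\Pi\ket\psi^{\otimes T}=\sum_A\sqrt{D_A}\,\ket{\Psi_A(\xi)}.
\]
If $A\ne A'$, some $z$ belongs to exactly one of them. The operator $\ket{\Psi_A(\xi)}\bra{\Psi_{A'}(\xi)}$ is then linear in $\xi_z$. As $\xi_z$ is centered and independent of the other fluctuations, this operator has mean zero. Hence
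\begin{equation}\label{eq:compress}
\Pi\rho\Pi=\sum_AD_A\,\E\,\proj{\Psi_A(\xi)}.
\end{equation}

\emph{The simulated state.} Conditional on an example having point $x\notin H$, the vector $v$ drawn by the algorithm has the law of $\xi_x$. Each example is therefore discarded with probability
\[
1-\sum_xD(x)\,\E\|\xi_x\|^2=\sum_xD(x)\|m_x\|^2=p .
\]
Line~\ref{line:erase} commutes with $\Pi$. If two kept points coincide, the output is annihilated by $\Pi$ and contributes nothing to $\Pi\rho'\Pi$.

Otherwise the kept pairs form a set $\{(z,v_z):z\in A\}$ with $|A|=j$. Put
\[
N(A,v)=\frac{T!}{(T-j)!}\;p^{T-j}\prod_{z\in A}\|v_z\|^2 .
\]
There are $T!/(T-j)!$ ways to assign these pairs to the examples. So the probability of this outcome is $N(A,v)\,D_A\prod_{z\in A}\Pr[\xi_z=v_z]$.

Now consider the branch $\iota$ of the prepared state. Every basis state in this branch that survives $\Pi$ contains $z_l$ exactly once, in register $\iota(l)$. On such states, line~\ref{line:erase} resets the ancilla to zero. Thus applying $\Pi$ just before the ancilla is discarded gives exactly
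\[
\ket0\otimes\ket{\Psi_A(v)}\big/\sqrt{N(A,v)}.
\]
When we average the corresponding operators over $(A,v)$, the factors $N(A,v)$ cancel. The result is the right side of \eqref{eq:compress}, so $\Pi\rho'\Pi=\Pi\rho\Pi$.

\emph{Collisions.} Measuring the points of $\ket\psi^{\otimes T}$ gives independent draws from $D$. Hence $\tr(\Pi\rho')=\tr(\Pi\rho)\ge1-\binom T2\kappa$. Apply Fact~\ref{fact:gentle} to both states and use the triangle inequality.
\end{proof}

Next we relate errors on $\cD'$ to errors on $\cD$. Some care is needed because the learner's hypothesis depends on $\varphi'$.

\begin{lemma}[Error transfer]\label{lem:transfer}
Suppose that $\sum_{x\in H}D(x)|\widetilde\varphi(x)-\varphi(x)|\le\zeta$. Let $h:X\to\{\pm1\}$ be the outcome of a fixed measurement of $\ket\psi^{\otimes T}$. Except with probability $2^{(n+1)T+1}e^{-\zeta^2/(2\kappa)}$,
\[
\Big|\err_{\cD'}(h)-\frac{1-\gamma}2-\gamma\err_\cD(h)\Big|\le\zeta .
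\]
\end{lemma}

\begin{proof}
The left side equals $\frac12|\ip h{\varphi'-\gamma\varphi}|$. The points of $H$ contribute at most $\zeta$ in absolute value to the inner product. Call $h$ \emph{bad} if the other points contribute more than $\zeta$ in absolute value. For fixed $h$, their contributions are independent and centered, and the one from $x$ lies in an interval of length $2D(x)$. By Hoeffding's inequality, a fixed $h$ is bad with probability at most $2e^{-\zeta^2/(2\kappa)}$, which we read as $0$ if $\kappa=0$.

Let $\{E_h\}$ be the POVM of the measurement. On every state, outcome $h$ has probability at most $\tr E_h$. The probability of a bad outcome is thus at most $\sum_h\tr(E_h)\Pr[h\text{ is bad}]$. Finally, $\sum_h\tr E_h=2^{(n+1)T}$.
\end{proof}

The last lemma replaces state preparation by copies.

\begin{lemma}[Removing the unitary]\label{lem:unitary}
Let $\cA$ be an $(\alpha,\eps)$-learner over $D$ that makes $Q\ge1$ state-preparation queries in time $t$. There is an algorithm that, given $H$, $\widetilde\varphi$ and $O(Q^2)$ copies of $\ket\psi$, runs in time $\poly(t,n,t_D,|H|)$ and outputs $h$ with $\err_{\cD'}(h)\le\alpha\opt_{\cD'}+\eps$ with probability at least $2/3-0.01-8Q\sqrt\kappa$. The probability includes the choice of $\varphi'$.
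\end{lemma}

\begin{proof}
Since $\|m_x\|\ge1/\sqrt2$, we can choose known real unit vectors $\omega_x$ with $\omega_x\cdot m_x=1/2$. Let $\ket\omega=\sum_x\sqrt{D(x)}\ket x\otimes\omega_x$, and let $W$ be an efficient unitary with $W\ket0=\ket\omega$. The overlap $c=\langle\omega|\psi\rangle=\sum_xD(x)\,\omega_x\cdot a_x$ has mean $1/2$ and variance at most $\kappa$. Define
\[
V=(2\proj\omega-I)(I-2\proj\psi)\,W .
\]
Then $V\ket0=(1-4c^2)\ket\omega+2c\ket\psi$, and so $\|V\ket0-\ket\psi\|\le8|c-1/2|$. Both vectors are real unit vectors. A planar rotation $R$ with $\|R-I\|\le8|c-1/2|$ therefore takes $V\ket0$ to $\ket\psi$.

The unitary $RV$ is a valid oracle for $\cD'$, so $\cA$ succeeds on it with probability at least $2/3$. Replacing it by $V$ in all $Q$ queries changes the success probability by at most $8Q|c-1/2|$. The expectation of this quantity is at most $8Q\sqrt\kappa$. Each use of $V$ or $V^\dagger$, controlled or not, contains one reflection about $\ket\psi$. Implement each reflection by Fact~\ref{fact:lmr} with $\eta=1/(100Q)$.
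\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If the learner uses quantum examples, let $T\ge1$ bound their number. If it makes $Q$ state-preparation queries, let $T\ge Q$ bound the number of copies in Lemma~\ref{lem:unitary}. Set
\[
\zeta=\frac{\gamma\delta}{2(\alpha+1)},\qquad \kappa_0=\min\Big\{\frac1{10^6T^2},\ \frac{\zeta^2}{2(n+1)T+20}\Big\}.
\]

\emph{Heavy points.} Let $H$ be the set of points seen in $K=\lceil100/\kappa_0\rceil$ classical examples. Then $\E\,\kappa=\sum_xD(x)^2(1-D(x))^K\le1/K$.

Draw $K'=\lceil2\cdot10^4K/\zeta^2\rceil$ further examples, and let $N_x$ count those with point $x$. For $x\in H$, let $\widetilde\varphi(x)$ be their mean label, or $0$ if $N_x=0$. Then
\[
\E(\widetilde\varphi(x)-\varphi(x))^2\le\E\frac2{N_x+1}\le\frac2{K'D(x)} .
\]
By Cauchy--Schwarz, $\E\sum_{x\in H}D(x)|\widetilde\varphi(x)-\varphi(x)|\le\sqrt{2K/K'}\le\zeta/100$. Markov's inequality shows that, with probability at least $0.98$, we have $\kappa\le\kappa_0$ and the hypothesis of Lemma~\ref{lem:transfer} holds. Fix such $H$ and $\widetilde\varphi$. Under the additional assumption of the theorem, with $c_0$ small enough, we can take $H=\emptyset$ and skip this stage.

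\emph{The ideal experiment.} Draw $\cD'$ and run the learner, or the algorithm of Lemma~\ref{lem:unitary}, on $\ket\psi^{\otimes T}$. With probability at least $2/3-0.018$, its output satisfies $\err_{\cD'}(h)\le\alpha\opt_{\cD'}+\eps$.

Let $f\in\cC$ be optimal for $\cD$. Apply Lemma~\ref{lem:transfer} to $h$, and also to the measurement that always outputs $f$. Each application fails with probability at most $2e^{-10}$. When all three events hold,
\[
\frac{1-\gamma}2+\gamma\err_\cD(h)-\zeta\le\alpha\Big(\frac{1-\gamma}2+\gamma\opt_\cD+\zeta\Big)+\eps .
\]
Rearranging, we get with probability at least $0.64$ that
\begin{equation}\label{eq:good}
\err_\cD(h)\le\alpha\opt_\cD+\eps'+\delta/2 .
\end{equation}

\emph{The actual experiment.} Event \eqref{eq:good} does not refer to $\varphi'$, so its probability is determined by the averaged state $\rho$. By Lemma~\ref{lem:sim}, using the output of Algorithm~\ref{alg:sim} instead lowers this probability by at most $0.002$. Including the first stage, one run satisfies \eqref{eq:good} with probability greater than $1/2$.

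Make three independent runs. With $O(1/\delta^2)$ fresh examples, estimate all three errors to within $\delta/4$ with probability at least $0.9$, and return the hypothesis with the smallest estimate. Its error is at most $\alpha\opt_\cD+\eps'+\delta$ with probability at least $1-1/8-0.1>2/3$.
\end{proof}

\subsection{Hardness for Parities, Juntas, Decision Trees, and DNF Formulas}

From now on the marginal is uniform. The parameter $\eps'$ of Theorem~\ref{thm:main} is smaller than $1/2$ exactly when $\alpha(1-\gamma)+2\eps<1$.

\begin{corollary}\label{cor:hard}
Fix constants $\alpha\ge1$ and $\eps>0$ with $\alpha(1-\gamma)+2\eps<1$.
\begin{enumerate}
\item If LPN is hard, parities have no polynomial-time $(\alpha,\eps)$-learner from quantum examples or state preparation.
\item If sparse LPN is hard, the same is true of $\log_2n$-juntas, decision trees with at most $n$ leaves, and DNF formulas with at most $n$ terms.
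\item Unconditionally, every $(\alpha,\eps)$-learner for parities from quantum examples uses at least $n/3-O(1)$ of them.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose positive constants $\nu,\delta,\eta$ with $\alpha\nu+\eps'+\delta\le1/2-\eta$. Apply Theorem~\ref{thm:main} to the supposed learner, and run the result on an LPN instance with noise rate $\nu$ and secret $S$. If $\chi_S\in\cC$, then $\opt\le\nu$. With probability at least $2/3$ we obtain a circuit $h$ with
\[
(1-2\nu)\widehat h(S)=\ip h\varphi\ge2\eta .
\]
Fact~\ref{fact:gl} applied to $h$ gives $O(1/\eta^2)$ candidates that include $S$. Fresh examples identify $S$, because every other parity has error $1/2$. A constant number of repetitions gives success probability $2/3$. This proves the first item. The second follows because each listed class contains all parities of at most $\log_2n$ variables.

For the third item, suppose that the learner uses $T\le n$ copies. For large $n$, the last part of Theorem~\ref{thm:main} applies. Thus $N=3T+O(1)$ noiseless classical examples give $h$ with $\widehat h(S)\ge2\eta$ with probability at least $2/3$. A uniform $S$, conditioned on these examples, is uniform on an affine space of size at least $2^{n-N}$. By Parseval's identity, at most $1/(4\eta^2)$ sets have $\widehat h(S)\ge2\eta$. Hence $N\ge n-O(1)$.
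\end{proof}

It follows that listing all $S$ with $|\widehat\varphi(S)|\ge0.1$ is hard as well. Given such a list, estimate the errors of its parities and of the two constant functions, and return the best. Either an optimal parity is on the list, or $\opt>0.45$ and some constant has error at most $1/2$. This yields a $(1,0.051)$-learner for parities, and $2\cdot0.051<\gamma$.

\section{Unconditional Lower Bounds}\label{sec:uncond}

Both proofs in this section use Definition~\ref{def:relabel} with $H=\emptyset$, so that $\kappa=2^{-n}$.

\subsection{Fourier Sampling}

Following \cite{CHINS24}, the Fourier distribution of $\varphi$ is
\[
P_\varphi(S)=\widehat\varphi(S)^2+2^{-n}(1-\ip\varphi\varphi).
\]
One mixture-of-superpositions example yields a sample from $P_\varphi$ with probability $1/2$ \cite{CHINS24}. The next proposition therefore separates the two kinds of examples exponentially.

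\begin{proposition}
Suppose that for every $\varphi$, an algorithm given $T$ quantum examples outputs a set whose law is within total variation distance $\gamma^2/4$ of $P_\varphi$. Then $T=\Omega(2^{n/2})$.
\end{proposition}

\begin{proof}
For $\sigma\in\{\pm1\}$, let $\varphi:X\to\{\pm1\}$ be uniformly random subject to $\varphi(x\oplus e_1)=\sigma\varphi(x)$ for all $x$. Let $\varphi'$ be its relabeling. We have
\[
\sum_SP_{\varphi'}(S)\chi_S(e_1)=\E_x[\varphi'(x)\varphi'(x\oplus e_1)].
\]
Given $\varphi$, the two factors on the right are independent, so this quantity has mean $\sigma\gamma^2$. On average, an exact sample thus omits coordinate $1$ with probability $(1+\sigma\gamma^2)/2$. For the algorithm's output, the probabilities of this event under the two values of $\sigma$ differ by at least $\gamma^2/2$.

On the other hand, $T$ classical examples of $\varphi$ have independent uniform labels unless two of their points agree outside coordinate $1$. That happens with probability at most $T^22^{-n}$. Applying Lemma~\ref{lem:sim} for both values of $\sigma$ gives $\gamma^2/2\le4T2^{-n/2}+T^22^{-n}$.
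\end{proof}

\subsection{Quantum Statistical Queries}

\begin{proposition}
Fix $\alpha\ge1$ and $\eps>0$ with $\alpha(1-\gamma)+2\eps<1$. If an $(\alpha,\eps)$-learner for parities makes $q$ QSQs of tolerance $\tau$, then $q=\Omega(2^n\tau^2)$.
\end{proposition}

\begin{proof}
Choose $S$ uniformly and let $\varphi'$ be the relabeling of $\chi_S$. Fix a query $O$ and write $Z=\bra\psi O\ket\psi$. Subscripts $x$ denote the two-dimensional block of the point $x$.

Condition on $S$. Resampling $a_x$ changes $\ket\psi$ by a vector $\Delta$ in block $x$ with $\|\Delta\|^2\le2\cdot2^{-n}$. This changes $Z$ by at most $2\|\Delta\|\,\|(O\psi)_x\|+\|\Delta\|^2$. The Efron--Stein inequality gives
\[
\operatorname{Var}(Z\mid S)\le\E\sum_x\big(8\cdot2^{-n}\|(O\psi)_x\|^2+4\cdot2^{-2n}\big)\le12\cdot2^{-n}.
\]
Since the fluctuations are independent and centered given $S$,
\[
\E[Z\mid S]=\bra MO\ket M+2^{-n}\sum_x\E[\xi_x^{\mathsf T}O_{xx}\xi_x\mid S].
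\]
Each summand lies in $[-1,1]$ and depends on $S$ only through $\chi_S(x)$. Write it as $w_0(x)+w_1(x)\chi_S(x)$, with $|w_1|\le1$. Then $\E[Z\mid S]=z(O)+\widehat{w_1}(S)$, where $z(O)$ depends only on $O$. Parseval's identity gives $\E_S\,\widehat{w_1}(S)^2\le2^{-n}$. Hence $\E(Z-z(O))^2\le13\cdot2^{-n}$.

Run the learner with the answer $z(O)$ to every query $O$. Its queries and its output $h$ are then independent of $(S,\varphi')$. By Chebyshev's inequality and a union bound, all answers are valid except with probability $13q/(2^n\tau^2)$. Outside this event, the run agrees with a run against the valid oracle that returns $z(O)$ whenever it may.

For $x\ne x'$ we have $\E[\varphi'(x)\varphi'(x')]=\gamma^2\E_S\,\chi_S(x\oplus x')=0$. Thus $\E\ip h{\varphi'}^2\le2^{-n}$. Meanwhile $\ip{\chi_S}{\varphi'}$ has mean $\gamma$ and variance at most $2^{-n}$. With probability $1-o(1)$, therefore, $\err_{\cD'}(h)\ge1/2-o(1)$ and $\opt_{\cD'}\le(1-\gamma)/2+o(1)$. These inequalities violate the learner's guarantee, so $13q/(2^n\tau^2)\ge2/3-o(1)$.
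\end{proof}

The argument following Corollary~\ref{cor:hard} only estimates errors of hypotheses, which QSQs can do. It therefore also rules out efficient QSQ algorithms for listing heavy Fourier coefficients.

\section{A Matching Algorithm}\label{sec:alg}

We now show that the condition in Corollary~\ref{cor:hard} is sharp.

\begin{theorem}\label{thm:alg}
Let $\cC$ be a class of Boolean functions with $\|\widehat f\|_1\le s$, where $s\ge1$, and let $\delta\in(0,1)$. There is an algorithm that uses $\poly(s,1/\delta)$ quantum examples with uniform marginal, runs in time $\poly(n,s,1/\delta)$, and with probability at least $2/3$ outputs a Boolean circuit $h$ with
\[
\err_\cD(h)\le\min\Big\{\frac{\opt_\cD}{1-\gamma},\ \frac12\Big\}+\delta .
\]
It can also be implemented with $\poly(n,s,1/\delta)$ efficiently measurable QSQs of tolerance $1/\poly(s,1/\delta)$.
\end{theorem}

\subsection{Two Ways to Access the Amplitudes}

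Let $g=B^{-1}\circ\varphi$ as in \eqref{eq:state}. We will use the following rounding inequality. If $\theta_j=-1+(2j-1)/L$ for $j\in[L]$, then
\begin{equation}\label{eq:round}
\Big|z-\frac1L\sum_{j=1}^L\sign(z-\theta_j)\Big|\le\frac1L\qquad\text{for all }z\in[-1,1].
\end{equation}

\begin{lemma}\label{lem:access}
Each of the following can be done with failure probability $\beta$, using $\poly(1/\eta,\log(1/\beta))$ quantum examples and polynomial time:
\begin{enumerate}
\item output a list of $\poly(1/\eta,\log(1/\beta))$ sets containing every $S$ with $|\widehat g(S)|\ge\eta$;
\item given a circuit for $w:X\to[-1,1]$, estimate $\ip wg$ to within $\eta$.
\end{enumerate}
Both can also be done with $\poly(n,1/\eta)$ efficiently measurable QSQs of tolerance $\eta^2/16$.
\end{lemma}

\begin{proof}
Apply a Hadamard gate to every qubit of \eqref{eq:state} and measure. The outcome $(S,1)$ has probability $\widehat g(S)^2$. At most $1/\eta^2$ sets have $|\widehat g(S)|\ge\eta$, so $O(\eta^{-2}\log(1/(\eta\beta)))$ repetitions find them all.

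With QSQs, use the prefix search of \cite{KM93}. For a prefix, estimate the probability that the last bit is $1$ and that $S$ extends the prefix. Retain the prefix if the estimate is at least $3\eta^2/4$. Every prefix of a heavy set is retained, and at most $2/\eta^2$ prefixes of each length are retained.

For the second task, first let $w$ be Boolean. Flip the label qubit wherever $w(x)=-1$, which replaces $a(g(x))$ by $a(w(x)g(x))$. Apply Hadamard gates to the first $n$ qubits and measure. The outcome consisting of $0^n$ and label $y$ has amplitude
\[
A_y=\frac1{\sqrt2}\,\E_x\Big[\sqrt{1-g(x)^2}+y\,w(x)g(x)\Big]\ge0 .
\]
Thus $\ip wg=(A_{+1}-A_{-1})/\sqrt2$. Estimating each probability $A_y^2$ to within $\eta^2/16$ determines $A_y$ to within $\eta/4$, and hence $\ip wg$ to within $\eta/2$. For general $w$, apply this to the functions $\sign(w-\theta_j)$ with $L=\lceil2/\eta\rceil$, and use \eqref{eq:round}.
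\end{proof}

\subsection{From Amplitudes to Predictions}

The next lemma turns a model $G$ of $\lambda g$ into a predictor. The model need only agree with $\lambda g$ on the parities and on one additional test function.

\begin{lemma}\label{lem:predict}
Let $G:X\to\mathbb R$, and define
\[
r=\lambda g-G,\qquad b=\clip(G/\gamma),\qquad h_0=\clip\big(b/(1-\gamma)\big).
\]
Then every $f:X\to\{\pm1\}$ satisfies
\[
(1-\gamma)\err_\cD(h_0)\le\err_\cD(f)+\tfrac12\ip{f-b}r .
\]
\end{lemma}

\begin{proof}
We argue at a fixed point $x$. By Lemma~\ref{lem:gamma}, $\varphi=G+r+e$ with $|e|\le\gamma$. We claim that
\begin{equation}\label{eq:point1}
(f-b)(G+e)\le\gamma(1-b^2).
\end{equation}
If $|G|\ge\gamma$, then $b=\sign G$, $f-b\in\{0,-2b\}$ and $b(G+e)\ge0$. The left side is then at most $0$. If $|G|<\gamma$, then $G=\gamma b$, and the left side equals
\[
(1-fb)(\gamma fb+fe)\le\gamma(1-fb)(1+fb)=\gamma(1-b^2).
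\]
This proves \eqref{eq:point1}.

Next, $(1-\gamma)h_0$ is the truncation of $b$ to $[-(1-\gamma),1-\gamma]$. Since $|\varphi|\le1$,
\begin{equation}\label{eq:point2}
\big(b-(1-\gamma)h_0\big)\varphi\le\max\{0,\ |b|-1+\gamma\}\le\gamma b^2 .
\end{equation}
The last step uses $\gamma(1-b^2)\le1-|b|$, which holds because $\gamma\le1/2$. Adding \eqref{eq:point1} and \eqref{eq:point2} gives
\[
f\varphi-(1-\gamma)h_0\varphi\le\gamma+(f-b)r .
\]
Average over $x$, and substitute $\ip f\varphi=1-2\err_\cD(f)$ and $\ip{h_0}\varphi=1-2\err_\cD(h_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\eta=\delta/(32s)$. Use Lemma~\ref{lem:access} to list the sets with $|\widehat g(S)|\ge\eta$. Since $\lambda<2$, every unlisted set has $|\lambda\widehat g(S)|<2\eta$. Start with $G=0$, define $r$ and $b$ from the current $G$ as in Lemma~\ref{lem:predict}, and repeat the following steps.
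\begin{enumerate}
\item Apply Fact~\ref{fact:gl} to $\eta G$ to list the sets with $|\widehat G(S)|\ge2\eta$.
\item For $w=b$, and for $w=\chi_S$ with $S$ on either list, estimate $\ip wr=\lambda\ip wg-\ip wG$ to within $\eta$. Use Lemma~\ref{lem:access} for the first term and uniformly random points for the second.
\item If some $w$ has an estimate of absolute value greater than $3\eta$, let $\sigma$ be the sign of that estimate and replace $G$ by $G+2\eta\sigma w$. Otherwise stop.
\end{enumerate}

Suppose that all lists and estimates are correct. At an update we have $\ip{\sigma w}r\ge2\eta$ and $|w|\le1$, so $\ip rr$ decreases by at least $8\eta^2-4\eta^2=4\eta^2$. Initially $\ip rr\le\lambda^2/2\le2$. There are therefore at most $1/(2\eta^2)$ updates, and we abort if this number would be exceeded.

It follows that $|G|\le1/\eta$ throughout, as Steps~1 and~2 require. The function $G$ is evaluated by replaying the updates, so it has a circuit of polynomial size. The total number of lists and estimates is $\poly(1/\eta)$. We can thus make them all correct with probability at least $0.9$ within the stated resources.

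At termination, $|\ip br|\le4\eta$, and $|\widehat r(S)|\le4\eta$ for every listed $S$. The latter bound holds for the unlisted sets by the definition of the two lists. For every $f\in\cC$, we conclude that
\[
\ip{f-b}r\le4\eta\|\widehat f\|_1+4\eta\le8\eta s=\delta/4 .
\]
By Lemma~\ref{lem:predict} and $\gamma\le1/2$, we get $\err_\cD(h_0)\le\opt_\cD/(1-\gamma)+\delta/4$.

It remains to round. By \eqref{eq:round} with $L=\lceil4/\delta\rceil$, one of the functions $\sign(h_0-\theta_j)$ has error at most $\err_\cD(h_0)+\delta/8$. One of the two constant functions has error at most $1/2$. Estimate the errors of these $L+2$ functions to within $\delta/4$, with probability at least $0.9$, using measured examples or QSQs. The function with the smallest estimate satisfies the theorem.
\end{proof}

\subsection{Combining the Two Bounds}

\begin{theorem}\label{thm:threshold}
Fix constants $\alpha\ge1$ and $\eps>0$. Let $\cC$ be the class of parities, of $\log_2n$-juntas, or of decision trees with at most $n^k$ leaves for a constant $k\ge1$. Let the marginal be uniform.
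\begin{enumerate}
\item If $\alpha(1-\gamma)+2\eps>1$, then $\cC$ has a polynomial-time $(\alpha,\eps)$-learner from quantum examples. For parities, $O(1)$ examples suffice.
\item If $\alpha(1-\gamma)+2\eps<1$, then $\cC$ has no polynomial-time $(\alpha,\eps)$-learner, even with state preparation. This assumes that LPN is hard in the case of parities, and that sparse LPN is hard in the other cases. For parities, $\Omega(n)$ quantum examples are necessary without any assumption.
\end{enumerate}
\end{theorem}

\begin{proof}
The second item follows from Corollary~\ref{cor:hard}, since a learner for a class is also a learner for each of its subclasses.

For the first, choose a constant $\delta\in(0,\min\{\eps,1\})$ with $\alpha(1-\gamma)+2(\eps-\delta)\ge1$. The increasing affine function $z\mapsto\alpha z+\eps-\delta$ is nonnegative at $z=0$ and at least $1/2$ at $z=(1-\gamma)/2$. It is therefore at least $\min\{z/(1-\gamma),1/2\}$ for every $z\ge0$. So the algorithm of Theorem~\ref{thm:alg} is an $(\alpha,\eps)$-learner. Each of the three classes has $s=\poly(n)$, and parities have $s=1$.
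\end{proof}

\end{document}
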